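# Multi-Rate Control of Single-Input Systems in Normal Form with Exact Disturbance Forecasts: A Cutoff at Horizon $(n\log n)/\pi$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Layered controllers plan for an undisturbed model and reserve a tube for the tracking error. When disturbances enter every equation of an order-$n$ system in normal form, this tube is exponentially wide in $n$. We ask how far ahead the disturbance must be known for this cost to disappear. We assume a single input, no input limit and exact forecasts, and we measure errors and disturbances in the Euclidean norm. For every $n\ge2$ and every forecast length, we bound the radius of the thinnest tube, over all nonlinear controllers, from above and below with the same explicit exponent. The bounds reveal a cutoff at $(n\log n)/\pi$. A forecast of this length gives a radius of order $n$, as does knowledge of the entire future. A forecast shorter by a fixed fraction $\varepsilon\in(0,1)$ gives radius $\exp((2/\pi+o(1))n^{\varepsilon})$. A slow planner can reach the same threshold. To obtain a polynomial radius, it needs asymptotically $(n\log n)/\pi^2$ steps of forecast if it holds the linearized input constant on each step, but only $\Theta(\log n)$ steps if it chooses Bézier segments of order $2n-1$ freely.

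## I. Introduction

Constrained nonlinear systems are commonly controlled in layers. A slow planner produces a reference, a fast controller tracks it, and the constraints are tightened by a tube that contains the tracking error [2], [3]. Csomay-Shanklin, Taylor, Rosolia and Ames [1] carry this out for systems in normal form, with a disturbance in every state equation. Their planner optimizes $N$ Bézier segments of duration $T$, and their tube is a sublevel set of a Control Lyapunov Function; see also [4]. The planner looks $NT$ units of time ahead, but it uses no information about the disturbance over that window.

Leaving the disturbance to feedback is expensive when the order $n$ is large. Integrator chains exhibit peaking [5], [6], and exponential lower bounds are known for learning to control them in discrete time [7]. In function theory, Kalyabin [8], [9] computed the exponential growth of least-norm Sobolev extensions and extrapolations on the half-line. Catalan's constant, which governs our bounds when there is no forecast, already appears in his work.

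Forecasts are the natural remedy. For a fixed linear plant, preview control is well understood for quadratic and $H_\infty$ criteria [10], [11], as is its effect on the limitations imposed by right half-plane zeros [12]. Recent analyses of predictive control show that the loss relative to full knowledge decays exponentially in the horizon [13], [14]. These results do not identify how the necessary horizon grows with the order. For the chain with identity weights, the slowest LQR pole has real part $-\sin(\pi/(n+1))$. An estimate that starts from an exponentially large cost and decays at this rate asks for a horizon of order $n^2$.

In this work we show that, with exact forecasts and in the Euclidean norms of [1], the necessary and sufficient horizon is

$$\tau_n=\frac{n\log n}{\pi},$$

up to an additive term of order $n$. The lower bound holds for every controller, and the upper bound is attained by an explicit linear one. We also show how slowly a planner may run if it alone acts on the forecast. The critical period is $\pi$ for held inputs and has order $n$ for Bézier segments. To our knowledge, neither the cutoff nor the exponent as a function of the forecast length has been determined before.

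Section II defines the thinnest tube for a given forecast. Section III estimates the cost of stopping one unstable mode of the chain, and Section IV derives the cutoff from these estimates. Section V treats slow planners and returns to the nonlinear system. All proofs are in the appendix.

## II. Tracking Tubes & Forecasts

In this section we recall the setting of [1] and pose the question. Throughout, $n\ge2$, $|\cdot|$ is the Euclidean norm, and $c,C$ are positive absolute constants that may change between occurrences.

Consider the system

$$\dot{\mathbf x}=\mathbf A\mathbf x+\mathbf b\,(f(\mathbf x)+g(\mathbf x)u)+\mathbf w(t),\tag{1}$$

where $\mathbf A$ is the $n\times n$ upper shift matrix, $\mathbf b$ is the last coordinate vector, $f$ and $g$ are continuously differentiable, and $g$ never vanishes. A reference $\mathbf x_d$ consists of a scalar curve and its first $n-1$ derivatives. In [1] this curve is a Bézier curve of order $2n-1$ on each planning step. With

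$$u=g(\mathbf x)^{-1}\big(\dot x_d^n-f(\mathbf x)+v\big),\tag{2}$$

the error $\mathbf e=\mathbf x-\mathbf x_d$ satisfies

$$\dot e_j=e_{j+1}+w_j,\quad j=1,\dots,n,\qquad e_{n+1}\triangleq v.\tag{3}$$

If $\mathbf A-\mathbf b\mathbf K^\top$ is Hurwitz, then [1, Lemma 1] provides an ellipsoid $\mathcal E$ that is invariant under $v=-\mathbf K^\top\mathbf e$ whenever $\|\mathbf w\|_\infty\le\overline w$.

We allow any rule for choosing $v$. By scaling, it is enough to consider the set $\mathcal W$ of piecewise continuous $\mathbf w:[0,\infty)\to\mathbb R^n$ with $|\mathbf w(t)|\le1$.

**Definition 1** (*Policy*). A *policy with forecast* $\tau\in[0,\infty]$ assigns to each $\mathbf w\in\mathcal W$ a locally integrable $v$ and a solution $\mathbf e$ of (3) on $[0,\infty)$. Their restrictions to $[0,t]$ may depend only on the restriction of $\mathbf w$ to $[0,t+\tau]$. The *radius* of the policy is $\sup_{\mathbf w}\sup_t|\mathbf e(t)|$, and $\rho_n(\tau)$ is the infimum of the radii.

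The policy chooses $\mathbf e(0)$, just as the planner in [1] chooses the start of its reference. No input limit is imposed, so our lower bounds remain valid under any such limit.

Even complete knowledge of the future leaves an error:

**Lemma 1.** *We have $\rho_n(\infty)\ge n/9$.*

A policy with a finite radius can be improved toward this floor by extending its forecast:

**Lemma 2.** *If $\rho_n(\tau)<\infty$ and $\ell>0$, then*

$$\rho_n(\tau+2\ell)\le\rho_n(\infty)\big(1+2\rho_n(\tau)/\ell\big).$$

The proof blends overlapping plans, an idea used in averaging fixed horizon control [16].

## III. Unstable Modes & Their Cost

In this section we isolate the mechanism behind wide tubes. Let

$$\mathbf m(z)=(1,z,\dots,z^{n-1})^\top .$$

A disturbance in the direction $\mathbf m(z)$ excites the solution $\mathrm e^{zt}\mathbf m(z)$ of the undisturbed chain. If $\operatorname{Re}z>0$, the controller must eventually stop this mode. It will suffice to study the points $z_a=a+\mathrm i\sqrt{1-a^2}$, with $0<a\le1$, and their conjugates. Define

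$$h(a)=\frac1\pi\int_0^a\frac{\operatorname{artanh}\sqrt{1-x^2}}{\sqrt{1-x^2}}\,dx.\tag{4}$$

The next two lemmas identify the cost of stopping the mode as $\mathrm e^{nh(a)}$.

**Lemma 3.** *If $y\in C^{n-1}(\mathbb R;\mathbb C)$ and $y(t)=\mathrm e^{z_at}$ for $t\le0$, then*

$$\sup_t\big|(y,\dot y,\dots,y^{(n-1)})(t)\big|\ge c\sqrt n\,(1+na)^{-3}\,\mathrm e^{nh(a)}.$$

**Lemma 4.** *There is a function $\theta\in W^{n,1}(\mathbb R;\mathbb C)$ that vanishes for $t\le0$ and satisfies $\|\theta^{(j)}\|_{L^1}\le C$ for $0\le j\le n$, such that for all $a\in(0,1]$,*

$$\Big|\int_0^\infty\theta(t)\,\mathrm e^{-z_at}\,dt\Big|\ge c\,(1+na)^{-1}\mathrm e^{-nh(a)}.$$

Both lemmas use an analytic function of prescribed modulus, as in the Poisson integral approach to performance limits [12]. The essential point is that they lose only powers of $1+na$. The modes that determine the cutoff have $a$ of order $1/n$, and for them the losses are constant.

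A forecast of length $\tau$ discounts the mode $z_a$ by $\mathrm e^{-\tau a}$. This leads to the exponent

$$\Lambda_n(\tau)=\max_{0\le a\le1}\big(nh(a)-\tau a\big).\tag{5}$$

**Lemma 5.** *Let $\tau\in[0,\infty)$ and $\lambda=n\,\mathrm e^{-\pi\tau/n}$. Then*

$$nh(a)-\tau a\le\frac{na}{\pi}\log\frac{\mathrm e^2\lambda}{na},\qquad \frac\lambda2\le\Lambda_n(\tau)\le\lambda,\tag{6}$$

*and every maximizer in (5) satisfies $\lambda\le na\le\mathrm e\lambda$. Moreover, $\Lambda_n(\tau)/\lambda\to2/\pi$ as $\tau/n\to\infty$. For $\tau\le n/\pi$ we have $\Lambda_n(\tau)=2Gn/\pi-\tau$, where $G$ is Catalan's constant.*

Thus each unit of forecast initially lowers the exponent by one. Later the worst mode moves toward the imaginary axis, where forecasts help less. Since $h$ has infinite slope at $0$, every forecast proportional to $n$ leaves an exponent proportional to $n$.

## IV. Forecast Horizon

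In this section we state the first main result.

**Theorem 1.** *For every $n\ge2$ and $\tau\in[0,\infty)$, with $\Lambda=\Lambda_n(\tau)$,*

$$c\,n\,(1+\Lambda)^{-4}\,\mathrm e^{\Lambda}\le\rho_n(\tau)\le C\,n\,(1+\Lambda)\,\mathrm e^{\Lambda}.\tag{7}$$

*The upper bound is achieved by a linear time-invariant policy with*

$$|e_j(t)|,\ |v(t)|\le C\sqrt n\,(1+\Lambda)\,\mathrm e^{\Lambda},\qquad j=1,\dots,n.\tag{8}$$

The policy splits the disturbance into modes and takes the bounded, noncausal response of each one, as in stable inversion [15]. From each unstable mode it subtracts a copy filtered by $\theta$. The subtraction exactly cancels all dependence on the disturbance beyond the forecast.

At $\tau=\tau_n$ we have $\lambda=1$, which gives the cutoff:

**Corollary 1.** *The following statements hold.*

*(a) $n/9\le\rho_n(\infty)\le\rho_n(\tau_n)\le Cn$.*

*(b) For $\sigma>0$, $\ \rho_n(\tau_n+\sigma n)\le(1+C/\sigma)\,\rho_n(\infty)$.*

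*(c) For $0\le\sigma\le\tau_n/n$, $\ \rho_n(\tau_n-\sigma n)\ge c\exp(\mathrm e^{\pi\sigma}/4)\,\rho_n(\infty)$.*

*(d) For fixed $\varepsilon\in(0,1)$, $\ \log\rho_n((1-\varepsilon)\tau_n)\sim(2/\pi)\,n^{\varepsilon}$ as $n\to\infty$.*

In particular, the thinnest tube stays within a constant factor of $\rho_n(\infty)$ if and only if $\tau\ge\tau_n-O(n)$. Below the threshold, the loss is doubly exponential in $\sigma$.

*Remark 1.* The Euclidean norm fixes the unit of time. If both $e_j$ and $w_j$ are weighted by $\omega_0^{1-j}$, rescaling time shows that the least radius is $\rho_n(\omega_0\tau)/\omega_0$. If the error is instead measured in the maximum norm, (8) shows that (7) holds with the leading factor $n$ replaced by $\sqrt n$.

## V. Multi-Rate Architecture

The policy of Theorem 1 acts in continuous time. We now ask whether a slow planner can do the same work.

### A. Forecasts in the Planner

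Suppose the fast layer only cancels the nonlinearity, as the feed-forward controller of [1] does. The linearized input is then the $n$th derivative of a Bézier segment of order $2n-1$. If the endpoint of the segment is free, this is an arbitrary polynomial of degree less than $n$. If the endpoints obey the discretized dynamics imposed in [1], then for $f=0$ and $g=1$ it is a constant. In this subsection $\mathbf e$ is the deviation from a fixed undisturbed plan, such as rest at the origin.

**Definition 2** (*Planner*). A policy with forecast $\tau$ is a *$(d,T)$-planner* if, on each step $[kT,(k+1)T)$, its input $v$ is a polynomial of degree less than $d$ that depends only on the restriction of $\mathbf w$ to $[0,kT+\tau]$. It is *held* if $d=1$ and *Bézier* if $d=n$.

Our second main result is the following:

**Theorem 2.** *(a) Every $(d,T)$-planner has radius at least $(T/(\pi d))^n$, whatever its forecast.*

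*(b) Suppose that $d=n$ and $T\le n/2$, or that $d=1$ and $T<\pi$. There is a constant $C_1$, absolute in the first case and depending only on $T$ in the second, with the following property. For every $\tau\in[0,\infty)$, with $\Lambda=\Lambda_n(\tau)$, some linear $(d,T)$-planner with forecast $\tau+C_1n$ satisfies*

$$|\mathbf e(t)|\le C_1n(1+\Lambda)\mathrm e^{\Lambda},\qquad |v(t)|\le C_1n^{3/2}(1+\Lambda)\mathrm e^{\Lambda}.$$

Both kinds of planner therefore reach a radius of order $n$ with forecast $\tau_n+O(n)$. They differ in the number of steps that this takes:

**Corollary 2.** *Fix $\nu>1$. Let $N_n(d)$ be the least $N$ such that, for some $T$, a $(d,T)$-planner with forecast $NT$ has radius at most $n^\nu$. As $n\to\infty$,*

$$N_n(1)\sim\frac{n\log n}{\pi^2},\qquad \Big(\frac1{\pi^2}-o(1)\Big)\log n\le N_n(n)\le\Big(\frac2\pi+o(1)\Big)\log n.$$

### B. The Nonlinear System

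We finally express these bounds in terms of (1). Let $\mathbb B(r)$ be the closed ball of radius $r$ about the origin, and let $\mathcal X$ be a convex state constraint set.

**Corollary 3.** *(a) Suppose a controller for (1) knows the disturbance $\tau$ units ahead and, from some initial state, keeps $\mathbf x$ in $\mathbb B(r)$ whenever $\|\mathbf w\|_\infty\le\overline w$. Then $\overline w\le r/\rho_n(\tau)$.*

*(b) Let $\mathbf w=\mathbf w^f+\mathbf w^r$, where $\|\mathbf w^f\|_\infty\le\overline w_f$, $\|\mathbf w^r\|_\infty\le\overline w$, and $\mathbf w^f$ is known $\tau_n$ units ahead. Let $(\mathbf e^f,v^f)$ be the response to $\mathbf w^f$ of the policy in Theorem 1 with $\tau=\tau_n$. Apply (2) with*

$$v=v^f-\mathbf K^\top(\mathbf x-\mathbf x_d-\mathbf e^f).$$

*Suppose that $\mathbf x-\mathbf x_d-\mathbf e^f\in\mathcal E$ at the start of a plan, and that the state-space control points of the plan lie in $\mathcal X\ominus(\mathcal E\oplus\mathbb B(Cn\overline w_f))$. Then $\mathbf x\in\mathcal X$ throughout the plan, and $|v^f|\le C\sqrt n\,\overline w_f$.*

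Part (a) applies to every architecture, so replanning cannot circumvent the lower bound. In part (b), the portion of the disturbance that is not forecast still requires the tube $\mathcal E$.

## VI. Conclusion and Future Work

For single-input systems in normal form, with Euclidean norms, an exact forecast of length $(n\log n)/\pi$ reduces the thinnest tracking tube from exponential to linear size. This length is sharp up to a term of order $n$, and a Bézier planner can cover it with logarithmically many segments. We have not optimized the absolute constants, so the results describe growth in $n$ and do not give numerical designs at small orders. Open questions include the limiting profile inside the cutoff window, held inputs at exactly $T=\pi$, and the critical Bézier period, which lies asymptotically between $n/2$ and $\pi n$.

## Appendix

### A. Proof of Lemma 1

Let $p_j(t)=\sin(\pi j/n)\cos(t+j\pi/2)$, so that $p_0=p_n=0$, and let $\mathbf p=(p_1,\dots,p_n)^\top$. Along (3),

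$$\frac{d}{dt}\,\mathbf p^\top\mathbf e=\sum_{j=1}^n(\dot p_j+p_{j-1})e_j+\mathbf p^\top\mathbf w,\qquad|\dot p_j+p_{j-1}|\le\frac\pi n.$$

The function $|\mathbf p|^2$ is at most $n/2$ and has time average $n/4$. Apply a policy of finite radius $r$ to $\mathbf w=\mathbf p/\sqrt{n/2}$. Since $\mathbf p^\top\mathbf e$ is bounded, averaging in time gives $\sqrt{n/8}\le\pi r/\sqrt n$. Hence $r\ge n/9$. ∎

### B. Proof of Lemma 2

Take a policy with infinite forecast and finite radius $r$. Let $\mathbf e^k$ be its response to $\mathbf w\mathbf 1_{[0,(k+1)\ell]}$. On $[k\ell,(k+1)\ell)$ put

$$\tilde{\mathbf e}=(1-\chi)\mathbf e^k+\chi\mathbf e^{k+1},\qquad\chi=t/\ell-k,$$

and blend the inputs in the same way. Then $\tilde{\mathbf e}$ is continuous and $|\tilde{\mathbf e}|\le r$. It solves (3) with disturbance $\mathbf w+\mathbf d$, where $\mathbf d=(\mathbf e^{k+1}-\mathbf e^k)/\ell$ has norm at most $2r/\ell$. Up to time $t$, these signals depend on $\mathbf w$ only up to time $t+2\ell$.

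Now take a policy with forecast $\tau$ and radius $r'$. Add to $\tilde{\mathbf e}$ its response to $-\ell\mathbf d/(2r)$, multiplied by $2r/\ell$. The sum defines a policy with forecast $\tau+2\ell$ and radius at most $r(1+2r'/\ell)$. Taking infima proves the claim. ∎

### C. Construction of $B$

For $\operatorname{Re}s>0$ define, with the principal logarithm,

$$L(s)=\frac1\pi\int_{-\pi/2}^{\pi/2}\log(s+\mathrm e^{\mathrm i\alpha})\,d\alpha,\qquad U=\operatorname{Re}L.$$

The function $\mathrm e^{nL}$ is a continuous analogue of the Butterworth polynomial. The potential $U$ extends continuously to the imaginary axis.

For $\operatorname{Re}s\ge0$ and $|\alpha|\le\pi/2$ we have $|s+\mathrm e^{\mathrm i\alpha}|\ge|s-\mathrm e^{-\mathrm i\alpha}|$, with equality when $s$ is imaginary. The mean of $\log|s+\mathrm e^{\mathrm i\alpha}|$ over the full circle is $\log^+|s|$. Therefore

$$\log^+|s|\le U(s)\le\log(1+|s|),\qquad U(\mathrm i\omega)=\log^+|\omega|.\tag{9}$$

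Expanding in powers of $s$ and continuing analytically gives $L'(s)=2\arctan(s)/(\pi s)$. In the right half-plane, $\arctan s$ has real part in $(0,\pi/2)$ and imaginary part $\frac12\log(|s+\mathrm i|/|s-\mathrm i|)$. Along $z=\sin\phi+\mathrm i\cos\phi$ we have $dz/d\phi=-\mathrm iz$, so

$$\frac{d}{d\phi}U(z)=\frac1\pi\log\frac{|z+\mathrm i|}{|z-\mathrm i|}=\frac1\pi\operatorname{artanh}(\cos\phi).$$

Since $U(\mathrm i)=0$, this yields

$$U(z_a)=h(a).\tag{10}$$

Let $\Delta(s)=\min_\pm|s\pm\mathrm i|$. The formula for $L'$ shows that it is bounded where $\Delta\ge1/2$. Near $\mathrm i$ we have $\arctan s=\frac{\mathrm i}2\log(1/\Delta)+O(1)$ and $1/s=-\mathrm i+O(\Delta)$, and the point $-\mathrm i$ is symmetric. Hence

$$\Big|L'(s)-\frac1\pi\log^+\frac1{\Delta(s)}\Big|\le C,\qquad\operatorname{Re}s>0.\tag{11}$$

Define

$$B(s)=n^{-1/\pi}\exp\big(nL(s+1/n)\big),\qquad\kappa(s)=1+n|s-\mathrm i|.$$

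The function $B$ is analytic and nonzero for $\operatorname{Re}s>-1/n$. For $\operatorname{Re}s\ge0$ and $0<x\le1/n$, we have $x\le\Delta(s+x)\le\kappa(s)/n$. By (11), the quantity

$$nU(s+1/n)-nU(s)=n\int_0^{1/n}\operatorname{Re}L'(s+x)\,dx$$

lies between $\frac1\pi\log(n/\kappa)-C$ and $\frac1\pi\log n+C$. Applying (11) also at $s+1/n$, we obtain for $\operatorname{Re}s\ge0$:

$$c\,\kappa^{-1/\pi}\mathrm e^{nU}\le|B|\le C\mathrm e^{nU},\qquad\Big|\frac{B'}{B}-\tau_n\Big|\le Cn(1+\log\kappa).\tag{12}$$

On the same half-plane, $\kappa/\sqrt2\le|1+n(s-\mathrm i)|\le\kappa$. Also $\kappa(z_a)\le2(1+na)$, because $|z_a-\mathrm i|\le\sqrt2\,a$.

We will use a form of Carlson's inequality. Write $\hat\psi(\omega)=\int\psi(t)\mathrm e^{-\mathrm i\omega t}dt$. Suppose a scalar or vector $C^1$ function $\Psi$ satisfies, for some real $t_0$,

$$|\Psi(\omega)|+n^{-1}|\Psi'(\omega)+\mathrm it_0\Psi(\omega)|\le A\,\kappa(\mathrm i\omega)^{-3/5}.\tag{13}$$

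Then $\Psi=\hat\psi$ with $\|\psi\|_{L^1}\le3A$. Indeed, the Cauchy–Schwarz inequality and Plancherel's theorem give

$$\|\psi\|_{L^1}^2\le\pi n\int\Big(1+\frac{(t-t_0)^2}{n^2}\Big)|\psi|^2dt\le\frac{nA^2}2\int\kappa(\mathrm i\omega)^{-6/5}d\omega=5A^2.$$

### D. Proof of Lemma 3

Define

$$R(s)=\frac{B(s)}{(1+n(s-\mathrm i))^2},\qquad\Psi(\omega)=R(\mathrm i\omega)\frac{\overline{\mathbf m(\mathrm i\omega)}}{|\mathbf m(\mathrm i\omega)|^2},$$

so that $\Psi(\omega)^\top\mathbf m(\mathrm i\omega)=R(\mathrm i\omega)$. We first show that

$$\max(1,|\omega|)^n\big/|\mathbf m(\mathrm i\omega)|\le3\kappa(\mathrm i\omega)/\sqrt n.\tag{14}$$

Let $x=\min(\omega^2,\omega^{-2})$, so that $1-x\le2|\omega-1|$. From $x^n\le(1+n(1-x))^{-1}$ we get

$$\sum_{j<n}x^j\ge\frac n{1+n(1-x)}\ge\frac n{2\kappa}.$$

As $|\mathbf m|^2=\max(1,|\omega|)^{2n-2}\sum_{j<n}x^j$, this proves (14) for $|\omega|\le2$. For $|\omega|\ge2$, the left side of (14) is at most $|\omega|\le2\kappa/n$.

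By (9), (12) and (14), $|\Psi|\le Cn^{-1/2}\kappa^{-1}$. The derivative of $\overline{\mathbf m}/|\mathbf m|^2$ has norm $|\mathbf m'|/|\mathbf m|^2\le n/|\mathbf m|$. Together with (12), this gives

$$|\Psi'-\mathrm i\tau_n\Psi|\le Cn(1+\log\kappa)|\Psi|.$$

Thus (13) holds with $t_0=-\tau_n$, and $\Psi=\hat\psi$ with $\|\psi\|_{L^1}\le C/\sqrt n$.

Let $J$ be the supremum in the lemma, which we may assume finite. For $0<\epsilon<a$, put $y_\epsilon=\mathrm e^{-\epsilon t}y$ and $\mathbf y_\epsilon=(y_\epsilon,\dots,y_\epsilon^{(n-1)})^\top$. Then $\mathbf y_\epsilon\in L^2$. The Leibniz rule on $t\ge0$ and the explicit formula on $t\le0$ show that $\limsup_{\epsilon\to0}\|\mathbf y_\epsilon\|_\infty\le J$.

By (9) and (12), $R(s)/(1+s)^{n-1}$ is $O(1/(1+|s|))$ on the right half-plane for fixed $n$. By the Paley–Wiener theorem, it is the Laplace transform of some $\zeta\in L^2(0,\infty)$. Since $y_\epsilon(t)=\mathrm e^{(z_a-\epsilon)t}$ for $t\le0$, two applications of Plancherel's theorem give

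$$
\begin{aligned}
R(z_a-\epsilon)&=\int_0^\infty\zeta(t)\,\big[(1+\partial_t)^{n-1}y_\epsilon\big](-t)\,dt\\
&=\frac1{2\pi}\int R(\mathrm i\omega)\,\hat y_\epsilon(\omega)\,d\omega=\int\psi(t)^\top\mathbf y_\epsilon(-t)\,dt.
\end{aligned}
$$

Letting $\epsilon\to0$ yields $|R(z_a)|\le CJ/\sqrt n$. On the other hand, (10) and (12) give $|R(z_a)|\ge c(1+na)^{-3}\mathrm e^{nh(a)}$. ∎

### E. Proof of Lemma 4

For $0\le j\le n$ let

$$H_j(s)=\frac{s^j}{B(s)\,(1+n(s-\mathrm i))}.$$

By (9) and (12), $|H_j|\le C\kappa^{1/\pi-1}$ on the closed right half-plane. Since $1-1/\pi>3/5$, each $H_j$ belongs to the Hardy space $H^2$. Thus $H_0$ is the Laplace transform of a function $\theta\in W^{n,2}(\mathbb R)$ that vanishes for $t\le0$, and $\theta^{(j)}$ has transform $H_j$. Moreover,

$$H_j'+\tau_nH_j=jH_{j-1}-\Big(\frac{B'}B-\tau_n+\frac n{1+n(s-\mathrm i)}\Big)H_j,$$

where the first term is absent for $j=0$. By (12), the right side has modulus at most $Cn\kappa^{1/\pi-1}(1+\log\kappa)$. Hence $H_j(\mathrm i\omega)$ satisfies (13) with $t_0=\tau_n$ and $A=C$, so $\|\theta^{(j)}\|_{L^1}\le C$. Finally, (10) and (12) give $|H_0(z_a)|\ge c(1+na)^{-1}\mathrm e^{-nh(a)}$. ∎

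### F. Proof of Lemma 5

The power series of $\operatorname{artanh}$ and $\log$ give

$$\pi h'(a)+\log a=1-\sum_{k\ge1}\frac{(1-a^2)^k}{2k(2k+1)}.$$

This expression increases from $\log2$ to $1$ on $(0,1]$. Since $\tau=\frac n\pi\log(n/\lambda)$,

$$\frac n\pi\log\frac{2\lambda}{na}\le nh'(a)-\tau\le\frac n\pi\log\frac{\mathrm e\lambda}{na}.\tag{15}$$

As $\lambda\le n$, the signs in (15) locate the maximizers as claimed. Integration gives

$$\frac{na}\pi\log\frac{2\mathrm e\lambda}{na}\le nh(a)-\tau a\le\frac{na}\pi\log\frac{\mathrm e^2\lambda}{na}.$$

The right side is at most $\mathrm e\lambda/\pi<\lambda$, and the left side exceeds $\lambda/2$ at $na=\lambda$. This proves (6).

If $\tau/n\to\infty$, then $\lambda/n\to0$. On $(0,\mathrm e\lambda/n]$ the constant $\mathrm e$ in (15) may then be replaced by $2+o(1)$, which gives $\Lambda_n(\tau)\sim2\lambda/\pi$. Lastly, $h'\ge1/\pi$, so for $\tau\le n/\pi$ the maximum is at $a=1$. There $h(1)=\frac2\pi\int_0^{\pi/4}\log\cot\phi\,d\phi=2G/\pi$. ∎

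### G. Proof of Theorem 1

*Lower bound.* If $\lambda\le1$, then $\Lambda\le1$ and Lemma 1 suffices. Otherwise let $a$ be a maximizer in (5), so that $1\le na\le2\mathrm e\Lambda$ by Lemma 5. Write $z=z_a$, and consider a policy of finite radius $r$. The real and imaginary parts of

$$\mathbf w(t)=n^{-1/2}\,\mathrm e^{(z-a)t}\,\mathbf m(z)\,\mathbf 1_{t>\tau}$$

belong to $\mathcal W$. For each of these two signals, take half the difference between the policy's responses to the signal and to its negative. This half-difference solves (3) with that signal as disturbance and is bounded by $r$. It vanishes at $t=0$, because the signal and its negative agree on $[0,\tau]$.

Combining the two parts gives a complex solution $\mathbf e$ driven by $\mathbf w$, with $\mathbf e(0)=\mathbf 0$ and $|\mathbf e|\le2r$. Extend it by zero to negative times. The function

$$\xi(t)=-\frac1{a\sqrt n}\,\mathrm e^{zt-a\max(t,\tau)}$$

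satisfies $\dot\xi=z\xi+n^{-1/2}\mathrm e^{(z-a)t}\mathbf 1_{t>\tau}$ and $|\xi|\le1/(a\sqrt n)$. Therefore $\boldsymbol\eta=\mathbf e-\xi\,\mathbf m(z)$ is continuous, has norm at most $2r+1/a$, and satisfies $\dot\eta_j=\eta_{j+1}$ for $j<n$. For $t\le0$ we have $\eta_1=\mathrm e^{-a\tau}\mathrm e^{zt}/(a\sqrt n)$. Lemma 3 now gives

$$2r+\frac1a\ge\frac ca\,(1+na)^{-3}\mathrm e^{nh(a)-a\tau}\ge c\,n(1+\Lambda)^{-4}\mathrm e^\Lambda.$$

Since $1/a\le n\le9r$ by Lemma 1, the lower bound follows.

*Construction of the policy.* Extend $\mathbf w$ by zero to negative times. Let $M\in\{n,n+1\}$ be odd, and let $z$ range over the $M$th roots of unity. Put $\tilde w_z=M^{-1}\sum_{j=1}^nw_j\bar z^{\,j-1}$. Then

$$w_j=\sum_zz^{j-1}\tilde w_z,\qquad\sum_z|\tilde w_z|^2\le\frac1M.$$

Because $M$ is odd, each root has

$$a_z\triangleq|\operatorname{Re}z|=\sin\frac{\pi k}{2M}\ge\frac kM$$

for an integer $1\le k\le M$. Each $k$ occurs at most four times. Let $\xi_z$ be the bounded solution of $\dot\xi_z=z\xi_z+\tilde w_z$ on $\mathbb R$:

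$$\xi_z(t)=\begin{cases}\int_0^\infty\mathrm e^{z\sigma}\tilde w_z(t-\sigma)\,d\sigma,&\operatorname{Re}z<0,\\[2pt]-\int_0^\infty\mathrm e^{-z\sigma}\tilde w_z(t+\sigma)\,d\sigma,&\operatorname{Re}z>0.\end{cases}$$

For $\operatorname{Re}z>0$, let $\theta_z$ be the function $\theta$ of Lemma 4 if $\operatorname{Im}z\ge0$, and its conjugate otherwise. Set

$$\Theta_z=\int_0^\infty\theta_z(\sigma)\mathrm e^{-z\sigma}d\sigma,\qquad y_z(t)=\frac{\mathrm e^{-z\tau}}{\Theta_z}\int_0^\infty\theta_z(\sigma)\,\xi_z(t+\tau-\sigma)\,d\sigma.$$

The policy is

$$e_{j+1}=\operatorname{Re}\Big(\sum_zz^j\xi_z-\sum_{\operatorname{Re}z>0}y_z^{(j)}\Big),\qquad j=0,\dots,n,\tag{16}$$

with $v=e_{n+1}$. Differentiation shows that it solves (3).

To check the forecast, by linearity it suffices to consider $\mathbf w$ vanishing up to time $t_0+\tau$. Up to that time, each stable $\xi_z$ vanishes and each unstable $\xi_z$ is a constant multiple of $\mathrm e^{zt}$. Hence $y_z=\xi_z$ and $y_z^{(j)}=z^j\xi_z$ up to time $t_0$, so (16) vanishes there.

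*Upper bound.* By the Cauchy–Schwarz inequality,

$$\sum_z|\xi_z(t)|\le\frac2{\sqrt M}\int_0^\infty\Big(\sum_z\mathrm e^{-2a_z\sigma}\Big)^{1/2}d\sigma\le\frac4{\sqrt M}\int_0^\infty\frac{d\sigma}{\sqrt{\mathrm e^{2\sigma/M}-1}}=2\pi\sqrt M.$$

Next, $|\xi_z|\le1/(a_z\sqrt M)$ and $na_z\ge k/2\ge1/2$. Lemma 4 therefore gives

$$|y_z^{(j)}|\le C\,\frac{1+na_z}{a_z\sqrt M}\,\mathrm e^{nh(a_z)-\tau a_z}\le C\sqrt n\,\mathrm e^{nh(a_z)-\tau a_z}.$$

For the roots with $k\le2\mathrm e^3\lambda$, bound the exponential by $\mathrm e^\Lambda$. For the others we have $na_z\ge\mathrm e^3\lambda$, and (6) bounds it by $\mathrm e^{-k/(2\pi)}$. Since $\lambda\le2\Lambda$, these exponentials sum to at most $C(1+\Lambda)\mathrm e^\Lambda$. This proves (8), and hence the upper bound in (7). ∎

### H. Proof of Corollary 1

At $\tau=\tau_n$ we have $\Lambda\le\lambda=1$, so (a) follows from Lemma 1 and Theorem 1. Part (b) is Lemma 2 with $\tau=\tau_n$ and $\ell=\sigma n/2$. In (c) we have $\lambda=\mathrm e^{\pi\sigma}$ and

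$$(1+\Lambda)^{-4}\mathrm e^\Lambda\ge c\,\mathrm e^{\Lambda/2}\ge c\,\mathrm e^{\lambda/4},$$

so the claim follows from (7) and (a). In (d) we have $\lambda=n^\varepsilon$ and $\tau/n\to\infty$. Thus $\Lambda\sim(2/\pi)n^\varepsilon$, while (7) gives $\log\rho_n(\tau)=\Lambda+O(\log n)$. ∎

### I. Proof of Theorem 2

*(a)* This is an aliasing argument. Let $\varphi$ be the $d$th derivative of $\sin^d(\pi t/T)$. Integrating by parts shows that, on each step, $\varphi$ is orthogonal to the polynomials of degree less than $d$.

Apply a planner of finite radius $r$ to $\mathbf w=\mathbf b\operatorname{sign}\varphi$, so that $e_1^{(n)}=v+\operatorname{sign}\varphi$. Multiply by $\varphi$, integrate by parts $n$ times over a growing number of periods, and average. The boundary terms are bounded, so the time averages satisfy

$$\langle|\varphi|\rangle\le r\,\langle|\varphi^{(n)}|\rangle\le r\,(\pi d/T)^n\langle|\varphi|\rangle.$$

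The last step is Bernstein's inequality in $L^1$ [18]: differentiating a trigonometric polynomial multiplies its $L^1$ norm by at most its highest frequency. This proves (a).

*(b)* Here $C'$ denotes constants with the same dependence as $C_1$. We construct a linear map $v\mapsto\delta$, from $L^2(\mathbb R)$ to $W^{n,2}(\mathbb R)$, with three properties:

1. On each step, $\tilde v=v+\delta^{(n)}$ is a polynomial of degree less than $d$.
2. For $0\le j\le n$ we have $\|\delta^{(j)}\|_2\le C'\beta^{n-j}\|v\|_2$, where $\beta<1$ is independent of $n$.
3. If $v$ is supported in one step, then $\delta$ is supported within distance $C'n$ of that step.

Suppose such a map is given. By property 3, it extends to bounded $v$ as a locally finite sum over steps. Apply it to the input of Theorem 1, and let $V$ be the bound in (8).

Near any time $t$, the function $\delta$ is unchanged if $v$ is set to zero outside an interval of length $C'n$. The truncated input has $L^2$ norm at most $C'\sqrt n\,V$. Using $\|y\|_\infty^2\le2\|y\|_2\|\dot y\|_2$ and property 2, we get

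$$\sum_{j<n}|\delta^{(j)}(t)|^2\le C'nV^2.$$

The signals $e_j+\delta^{(j-1)}$ solve (3) with input $\tilde v$. By properties 1 and 3, they define a $(d,T)$-planner with forecast $\tau+C'n$ and radius at most $C'\sqrt n\,V$. It remains to construct the map and to check that $|\tilde v|\le C'nV$.

*Bézier planners.* On each step, let $\tilde v$ be the $L^2$ projection of $v$ onto the polynomials of degree less than $n$. Let $\delta$ be the $n$-fold integral of $\tilde v-v$ from the left endpoint. By orthogonality, $\delta,\dots,\delta^{(n-1)}$ also vanish at the right endpoint. This gives properties 1 and 3, and $\|\delta^{(n)}\|_2\le\|v\|_2$.

Taylor's formula from the nearer endpoint and Young's inequality give

$$\|\delta\|_2\le\frac{(T/2)^n}{n!}\|\delta^{(n)}\|_2\le(\mathrm e/4)^n\|v\|_2.$$

Hölder's inequality on the Fourier side gives $\|\delta^{(j)}\|_2\le\|\delta\|_2^{1-j/n}\|\delta^{(n)}\|_2^{j/n}$. Thus property 2 holds with $\beta=\mathrm e/4$. Expanding in Legendre polynomials and using $\sum_{k<n}(2k+1)=n^2$ yields $|\tilde v|\le nV$.

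*Held planners.* We use filter sharpening in the manner of [17]. Fix $\Omega\in(1,\pi/T)$ and put

$$S(\omega)=\frac{1-\mathrm e^{-\mathrm i\omega T}}{\mathrm i\omega T},\qquad\Phi=|S|^2,\qquad\omega_l=\omega+\frac{2\pi l}T.$$

Then $\sum_{l\in\mathbb Z}\Phi(\omega_l)=1$. Let $x_0=4/(2\pi-\Omega T)^2$ and $x_1=\Phi(\Omega)$, so that $x_0<4/\pi^2<x_1$. For $|\omega|\le\Omega$ and $l\ne0$,

$$\Phi(\omega_l)\le x_0,\qquad\Phi(\omega)\ge x_1,\qquad\Phi(\omega_l)\le1-\Phi(\omega)\le\frac{(\omega T)^2}{12}\le\frac{|\omega|}\Omega.\tag{17}$$

Choose a polynomial $p:[0,1]\to[0,1]$, independent of $n$, with $p(x)\le x/4$ on $[0,x_0]$ and $1-p(x)\le(1-x)/4$ on $[x_1,1]$. To obtain one, take a smooth nondecreasing function equal to $0$ and $1$ on these two intervals. Its Bernstein polynomials preserve its range and endpoint values and converge to it in $C^1$, so one of them will do. Define

$$q(x)=\frac1x\sum_{k=n+1}^{2n}\binom{2n}kp(x)^k(1-p(x))^{2n-k}.$$

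This is a polynomial of degree at most $C'n$. The sum is the probability of more than $n$ successes in $2n$ trials with success probability $p(x)$. Markov's inequality gives $0\le q\le2p(x)/x\le C'$ on $[0,1]$, and the union bound gives

$$q(x)\le x^n\ \text{ on }[0,x_0],\qquad0\le1-xq(x)\le(1-x)^n\ \text{ on }[x_1,1].\tag{18}$$

Let $\tilde v$ be obtained from $v$ by applying the Fourier multiplier $q(\Phi)$ and then averaging over each step. Then $\|\tilde v\|_2\le C'\|v\|_2$. Since $\Phi$ is the transform of a function supported in $[-T,T]$, supports grow by at most $C'n$. By Poisson summation,

$$\hat{\tilde v}(\omega)=S(\omega)\sum_l\overline{S(\omega_l)}\,q(\Phi(\omega_l))\,\hat v(\omega_l).$$

For almost every $|\omega|\le\Omega$, (17), (18) and the Cauchy–Schwarz inequality give

$$|\hat{\tilde v}(\omega)-\hat v(\omega)|\le\sqrt2\,\Big|\frac\omega\Omega\Big|^n\Big(\sum_l|\hat v(\omega_l)|^2\Big)^{1/2}.$$

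Define $\hat\delta=(\hat{\tilde v}-\hat v)/(\mathrm i\omega)^n$. The translates of $[-\Omega,\Omega]$ by multiples of $2\pi/T$ are disjoint. Integrating separately over $|\omega|\le\Omega$ and $|\omega|>\Omega$ therefore gives property 2 with $\beta=1/\Omega$.

Property 1 holds by construction. If an interval contains the supports of $v$ and $\tilde v$, then on either side of it $\delta$ is a square-integrable polynomial, and so vanishes. This gives property 3. Finally, the truncation used above gives $|\tilde v|\le C'\sqrt n\,V$. ∎

### J. Proof of Corollary 2

Suppose the radius is at most $n^\nu$. Theorem 2(a) gives $T\le\pi d\,n^{\nu/n}=(1+o(1))\pi d$. Corollary 1(d) and the monotonicity of $\rho_n$ give $NT\ge(1-o(1))\tau_n$. These imply both lower bounds.

Conversely, apply Theorem 2(b) with $\tau=\tau_n$, and take $N=\lceil(\tau_n+C_1n)/T\rceil$. The radius is $O(n)$, which is below $n^\nu$ for large $n$. For $d=n$ take $T=n/2$. For $d=1$ take any fixed $T<\pi$, let $n\to\infty$, and then let $T\uparrow\pi$. ∎

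### K. Proof of Corollary 3

For (a), the pair $(\mathbf x,\,f(\mathbf x)+g(\mathbf x)u)$ solves (3). Dividing by $\overline w$ produces a policy with forecast $\tau$ and radius at most $r/\overline w$.

For (b), the signal $\tilde{\mathbf e}=\mathbf x-\mathbf x_d-\mathbf e^f$ satisfies

$$\dot{\tilde{\mathbf e}}=(\mathbf A-\mathbf b\mathbf K^\top)\tilde{\mathbf e}+\mathbf w^r,$$

so it remains in $\mathcal E$. Since $\Lambda_n(\tau_n)\le1$, (8) gives $|\mathbf e^f|\le Cn\overline w_f$ and $|v^f|\le C\sqrt n\,\overline w_f$. The reference lies in the convex hull of its state-space control points, and therefore in the convex set $\mathcal X\ominus(\mathcal E\oplus\mathbb B(Cn\overline w_f))$. Hence $\mathbf x=\mathbf x_d+\tilde{\mathbf e}+\mathbf e^f\in\mathcal X$. ∎
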